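\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of a Lower Bound for the First Passage Time Density of the Suprathreshold Ornstein-Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Thomas: if $dX=-\beta X\,dt+\sigma\,dW$ with $\beta,\sigma>0$ and $X(0)=x_0>\theta>0$, then the density of the first passage time to $\theta$ exceeds $k\exp[-pe^{6\beta t}]$ for $t>u$. We recover his explicit values of $k$, $p$ and $u$. The proof compares $X$ with an Ornstein-Uhlenbeck process that is centered at the threshold and relaxes twice as fast. It yields a stronger explicit bound, which decays only exponentially and holds for $t\ge1/\beta$. We also discuss an application to integrate-and-fire neurons with continuously differentiable periodic forcing.
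\end{abstract}

\section{Introduction}

The time between two spikes of a noisy leaky integrate-and-fire (LIF) neuron is the first passage time (FPT) of an Ornstein-Uhlenbeck (OU) process to a threshold. The problem is called \emph{suprathreshold} when the threshold separates the starting point from the long-run mean. No elementary formula for the FPT density is known in this case. Motivated by questions about neural synchronization, Thomas \cite{Thomas} bounded its tail from below. The aim of this article is to give a short proof of his result, which consists of the following Theorem and Remark.

\begin{thm}[Thomas]\label{thm:main}
Fix $\beta,\sigma>0$ and $x_0>\theta>0$. Let $W$ be a standard Wiener process, let
\begin{equation}\label{eq:X}
dX=-\beta X\,dt+\sigma\,dW,\qquad X(0)=x_0,
\end{equation}
and write $\rho_X$ for the density of the time at which $X$ first reaches $\theta$. There exist $k,p,u>0$ such that
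\begin{equation}\label{eq:main}
\rho_X(t)>k\exp\left[-pe^{6\beta t}\right]\qquad\mbox{for all }t>u.
\end{equation}
\end{thm}

\begin{rem}\label{rem:constants}
In Theorem \ref{thm:main} one may take
\begin{align*}
k&=\frac{1024\beta}{9\pi}\left(\frac{x_0}{\theta}-1\right),\qquad
p=1+\frac{\beta\theta^2}{32\sigma^2},\\
u&=\frac1{2\beta}\log\left[1+\max\left\{8,\ 1+\frac{x_0^2}{\theta^2},\ \frac{8\sigma^2}{\beta\theta^2}\right\}\right].
\end{align*}
\end{rem}

As in \cite{Thomas}, $\rho_X$ denotes the continuous version of the density, which exists by \cite{Pauwels}. Continuity is needed only to read (\ref{eq:main}) at every $t$ rather than at almost every $t$.

The proof compares $X$ with a second OU process whose mean is the threshold itself. The FPT density of that process is elementary. If its restoring force is twice as stiff as that of $X$, then the likelihood ratio of the two processes has a deterministic lower bound on the paths that arrive at a given time. Thus no paths have to be discarded and no expectation has to be estimated.

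The tools are classical: Girsanov's theorem, It\^o's formula and Doob's time change \cite{Doob}. The closest earlier argument is that of Downes and Borovkov \cite{DB}, who bound FPT densities by bounding a likelihood ratio path by path. Their lower bound uses Brownian motion as the reference process and is trivial for the OU process. What we add is the choice of a stiffer reference process, which removes this obstruction.

The article is organized as follows. Section \ref{sec:compare} normalizes the problem and carries out the comparison. Section \ref{sec:OUP} deduces Theorem \ref{thm:main} with the constants of Remark \ref{rem:constants}. Section \ref{sec:discuss}, which the proof does not use, treats related results and periodically forced neurons.

\section{Bounding the FPT density by comparison with a centered OU process}\label{sec:compare}

\subsection{Change of Units}

Put
\[
a=\frac{\sqrt\beta}{\sigma}(x_0-\theta),\qquad
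c=\frac{\sqrt\beta}{\sigma}\,\theta,\qquad
Y(s)=\frac{\sqrt\beta}{\sigma}\bigl(X(s/\beta)-\theta\bigr),
\]
so that $a,c>0$. By Brownian scaling, with a new standard Wiener process that we again call $W$,
\[
dY=-(Y+c)\,ds+dW,\qquad Y(0)=a.
\]
We compare $Y$ with the process
\[
dZ=-2Z\,ds+dW,\qquad Z(0)=a.
\]
Let $\tau_Y,\tau_Z$ be the first zeros of $Y,Z$, and let $\rho_Y,\rho_Z$ be their densities. Then $\rho_X(t)=\beta\rho_Y(\beta t)$.

\subsection{Pathwise Comparison of Likelihoods}

Let $B$ be a Brownian motion started at $a$, with first zero $\tau$. We use Girsanov's theorem for drifts of linear growth (\cite{KS}, Theorem 3.5.1 and Corollary 3.5.16), in the following form. Suppose that $dU=\mu(s,U)\,ds+dW$ and $U(0)=a$, where $\mu(s,y)$ is continuous and is Lipschitz in $y$ uniformly in $s$. Then
\[
L_U(s)=\exp\left[\int_0^s\mu(r,B(r))\,dB(r)-\frac12\int_0^s\mu(r,B(r))^2\,dr\right]
\]
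is a martingale, and $L_U(s)$ is the density of the law of $U$ with respect to that of $B$ on the time interval $[0,s]$. By optional stopping, the first zero $\tau_U$ of $U$ therefore satisfies
\begin{equation}\label{eq:girsanov}
\Pr(\tau_U\in I)=\E\left[L_U(\tau);\ \tau\in I\right]
\end{equation}
for every bounded Borel set $I\subset(0,\infty)$.

\begin{lem}\label{lem:compare}
For all $s>0$,
\[
\rho_Y(s)\ge\exp\left[-a^2/2-(1+c^2)s\right]\rho_Z(s).
\]
\end{lem}

\begin{proof}
Since $B(\tau)=0$, we have $\int_0^\tau dB=-a$ and, by It\^o's formula, $\int_0^\tau B\,dB=-(a^2+\tau)/2$. Hence
\begin{align}
\log L_Y(\tau)&=\frac{a^2+\tau}{2}+ac-\frac12\int_0^\tau(B+c)^2\,dr,\notag\\
\log L_Z(\tau)&=a^2+\tau-2\int_0^\tau B^2\,dr.\label{eq:LZ}
\end{align}
Subtracting, and using $ac>0$ and $\frac12(B+c)^2\le B^2+c^2$, we get
\[
L_Y(\tau)\ge\exp\left[-a^2/2-(1+c^2)\tau\right]L_Z(\tau).
\]
For $I=(s,s+\delta]$, Equation (\ref{eq:girsanov}) now gives
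\[
\Pr(\tau_Y\in I)\ge\exp\left[-a^2/2-(1+c^2)(s+\delta)\right]\Pr(\tau_Z\in I).
\]
Divide by $\delta$ and let $\delta\downarrow0$.
\end{proof}

\subsection{Exponential lower bound for $\rho_Y$}

\begin{cor}\label{cor:exp}
For all $s\ge1$,
\[
\rho_Y(s)>a\exp\left[-a^2-(3+c^2)s\right].
\]
\end{cor}

\begin{proof}
The process $e^{2s}Z(s)=a+\int_0^se^{2r}\,dW(r)$ is a Brownian motion started at $a$ and run with the clock $v=(e^{4s}-1)/4$. By the reflection principle, $\tau$ has density $a(2\pi v^3)^{-1/2}e^{-a^2/(2v)}$ at $v$ (\cite{KS}, Section 2.6.A). For $s\ge1$ we have $1<v<e^{4s}/4$. Since $dv/ds=e^{4s}$ and $8>\sqrt{2\pi}$, it follows that
\begin{equation}\label{eq:rhoZ}
\rho_Z(s)=\frac{a\,e^{4s}}{\sqrt{2\pi v^3}}\,e^{-a^2/(2v)}>a\exp\left[-a^2/2-2s\right].
\end{equation}
Insert this in Lemma \ref{lem:compare}.
\end{proof}

\section{Explicit lower bound for $\rho_X$}\label{sec:OUP}

Corollary \ref{cor:exp} is stronger than the bound we want, and it remains only to check the constants.

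\begin{proof}[Proof of Theorem \ref{thm:main} and Remark \ref{rem:constants}]
Take $k,p,u$ as in Remark \ref{rem:constants}, so that $k=\frac{1024}{9\pi}\,\beta a/c$ and $p=1+c^2/32$. Let $t>u$, and put $s=\beta t$ and $z=e^{2s}$. The definition of $u$ gives
\[
z>9,\qquad z>x_0^2/\theta^2>a^2/c^2,\qquad z>1/c^2.
\]
These imply, respectively, $s>1$, $a^2<c^2z$ and $c>e^{-s}$. By Corollary \ref{cor:exp} and $s<z$,
\[
\rho_X(t)>\frac{\beta a}{c}\cdot c\exp\left[-a^2-(3+c^2)s\right]
>\frac{\beta a}{c}\exp\left[-(4+2c^2)z\right].
\]
Since $z>9$, we have $pz^3>81pz>(4+2c^2)z+4$. Finally $e^4>54>1024/(9\pi)$, so
\[
\rho_X(t)>e^4\,\frac{\beta a}{c}\exp\left[-pz^3\right]>k\exp\left[-pe^{6\beta t}\right].\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{Relation to other bounds for FPT densities}

Thomas \cite{Thomas} applies Doob's time change to $X$ itself, which turns the threshold into a square root boundary. He replaces that boundary by two line segments and convolves the corresponding passage densities. He then estimates three factors of the integrand on a subinterval and optimizes over its endpoints. Here the time change is applied to $Z$, for which the boundary stays flat, and none of these steps arises.

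Girsanov's theorem has long been used for OU passage times. The usual next step after (\ref{eq:girsanov}) is to condition on $\tau$ and identify the conditioned path as a three-dimensional Bessel bridge; see G\"oing-Jaeschke and Yor \cite{GY} and Alili, Patie and Pedersen \cite{APP}. A lower bound then requires an estimate for an exponential functional of the bridge, for instance by Jensen's inequality and a moment computation, or by confining the bridge to a bounded set. Ichiba and Kardaras (\cite{IK}, Proposition 3.1) take the second route for general diffusions, using the law of the maximum of the bridge. Their result implies an exponential lower bound beyond an unspecified time. Lemma \ref{lem:compare} needs neither the law of the conditioned path nor an estimate of such a functional.

Downes and Borovkov (\cite{DB}, Theorem 3.8) obtain a lower bound for $dU=\mu(U)\,ds+dW$ in terms of the supremum of $\mu'+\mu^2$ over the half-line in which the process moves before passage. For the OU process this supremum is infinite, as they point out in their Section 5.3. They also observe (Remark 3.10) that other reference processes may be used. With $Z$ as the reference, the term $2\int B^2\,dr$ in (\ref{eq:LZ}) absorbs the unbounded part.

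The exponential order of the tail is not new. Its exact rate is given by a zero of a parabolic cylinder function, regarded as a function of its index \cite{APP,Linetsky,MKC}. Corollary \ref{cor:exp} gives up the exact rate in exchange for elementary constants and an explicit range of times.

\subsection{Application to neural synchronization}

Thomas asks for an analogous bound for the forced process
\[
dX=(-\beta X+h(t))\,dt+\sigma\,dW,\qquad X(0)=x_0,
\]
with $h$ bounded and measurable. Our argument supplies one under the stronger assumption that $h$ is continuously differentiable, with $h$ and $h'$ bounded.

In the units of Section \ref{sec:compare}, the constant $c$ is replaced by $g(s)=c-h(s/\beta)/(\sigma\sqrt\beta)$. Choose $M$ with $|g|,|g'|\le M$. Integration by parts gives $\int_0^\tau g\,dB=-ag(0)-\int_0^\tau g'B\,dr$, so that
\[
\log L_Y(\tau)=\frac{a^2+\tau}{2}+ag(0)-\int_0^\tau\left(\tfrac12(B+g)^2-g'B\right)dr.
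\]
The integrand is at most $2B^2+g^2+(g')^2/4\le2B^2+2M^2$. Comparing with (\ref{eq:LZ}), we find
\[
L_Y(\tau)\ge\exp\left[-a^2/2-aM-(1+2M^2)\tau\right]L_Z(\tau).
\]
By (\ref{eq:girsanov}) and (\ref{eq:rhoZ}), $\tau_Y$ has a density, and
\begin{equation}\label{eq:forced}
\rho_Y(s)\ge a\exp\left[-a^2-aM-(3+2M^2)s\right]\quad\mbox{for almost every }s\ge1.
\end{equation}

Now suppose that $h$ has period $T$ and that $X$ is reset to $x_0$ at each passage. Every passage time is almost surely finite, because $Y$ differs from a recurrent OU process by a bounded function. The firing times modulo $T$ thus form a Markov chain on the circle. One value of $M$ serves for all starting phases, and the times $s\in[1,1+\beta T)$ cover the circle once. By (\ref{eq:forced}), every transition law of the chain is at least $\varepsilon$ times the uniform law, where
\[
\varepsilon=a\beta T\exp\left[-a^2-aM-(3+2M^2)(1+\beta T)\right].
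\]
This is Doeblin's condition. It implies that the chain has a unique invariant law, and that from any initial law the total variation distance to it after $n$ spikes is at most $(1-\varepsilon)^n$ (\cite{MT}, Theorem 16.2.4). The route from a density bound to convergence of the phases is the one proposed in \cite{Thomas}. Taillefumier and Magnasco \cite{TM} treat ergodicity of the phase chain for much rougher inputs, by way of the strong Feller property and irreducibility.

\end{document}
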